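# A RANDOMIZED ALGORITHM FOR THE FIRST HOPF BIFURCATION POINT ON AN ANALYTIC BRANCH

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized algorithm is proposed which brackets the first loss of stability on a given branch of steady states. It needs no starting value and uses only values of the spectral abscissa at real parameters. We assume that the Jacobian extends holomorphically to a known ellipse, on which a bound $S$ for the abscissa is known. Fix the ellipse, any such family and an accuracy $\varepsilon$. For all stability thresholds in $(-S,S)$ outside a set of measure $\eta S$, a first crossing in the middle half of the parameter interval is found with probability $1-p$ in $O(\eta^{-2}\log^5(1/(\eta\varepsilon p)))$ evaluations. This count is independent of the order and the nonnormality of the matrices. The main step verifies stability on a box of $d$ parameters. Its cost is an explicit integral times $(\log 1/p)^{d/(d+1)}$. Among methods which see only the abscissa, and up to constant factors in the cost and in $S$, this is optimal for small $p$ on each stable family whose abscissa is at least $-S$.

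## 1. Introduction

A Hopf bifurcation point (HBP) of $\dot{\mathbf x}=f(\mathbf x,\lambda)$ is commonly computed by applying Newton's method to an augmented system [6, 15]. The convergence is fast but local. Xiao and Chu [19] set out to remove the dependence on starting values by means of a nonmonotone line search, and proved that limit points are stationary for the residual. In their experiments on a tubular reactor, a change of a few percent in the starting value could still lead to another HBP, or to a solution which is not a HBP at all. The point that usually matters is the first one, where the steady state becomes unstable. A local iteration cannot tell whether it has found that point. Our aim is to find it with a guarantee.

Let $A(\lambda)=f_{\mathbf x}(\mathbf x(\lambda),\lambda)$, $-1\le\lambda\le1$, be the Jacobian along a given branch. Let $\alpha(\lambda)$ be its spectral abscissa, that is, the largest real part of an eigenvalue. Assuming $\alpha(-1)<0$, we seek

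$$\lambda^*=\min\{\lambda:\alpha(\lambda)\ge0\}.\tag{1}$$

If $A(\lambda^*)$ is nonsingular, it has a pair of nonzero imaginary eigenvalues, and we call $\lambda^*$ the first HBP.

The difficulty is that $\alpha$ need not be Lipschitz [3]. For instance, take any $t_1,\dots,t_r\in[-1,1]$, let $\Pi$ be a cyclic permutation matrix of order $2r$, and put

$$A(\lambda)=-I+4\,\mathrm{diag}(\lambda-t_1,\lambda-t_1,\dots,\lambda-t_r,\lambda-t_r)\,\Pi .$$

Then $\|A(\lambda)\|_2\le9$ and $\alpha(\lambda)=-1+4\prod_j|\lambda-t_j|^{1/r}$. All eigenvalues equal $-1$ at every $t_j$, yet $\alpha>1$ somewhere, by Chebyshev's theorem on monic polynomials. Thus no fixed grid is safe.

Several global techniques are known. Bialternate products [7] give test functions through matrices of order $n(n-1)/2$, where $n$ is the order of $A$. For linear pencils, the inverse iteration in [10] exploits the structure of the Kronecker formulation. The branch and bound method in [14] relies on deterministic bounds over subboxes. Random sampling [17] shows that the unstable set is small, but not that it is empty. For Lipschitz functions, the cost of a certified search is governed by the integral of an inverse power of the margin [1, 8].

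We show that, under random sampling, the spectral abscissa of an analytic family is as easy to handle as a Lipschitz function. We assume that $A$ extends holomorphically to a known neighbourhood, where $\alpha\le S$. We prove the following.

1. Stability on $[-1,1]^d$ can be verified, with error probability $p$, at the cost of the Lipschitz integral times $(\log1/p)^{d/(d+1)}$ (Theorem 3.1).
2. For small $p$ this is optimal, up to constants, on each stable family with $\alpha\ge-S$ on the box. The comparison is with all methods which see only $\alpha$ and are reliable when $S$ is enlarged by a constant factor (Theorem 4.1).
3. If $|\lambda^*|\le\frac12$, then $\lambda^*$ can be bracketed to accuracy $\varepsilon$ at an explicit cost, which is polylogarithmic in $1/\varepsilon$ at a transversal crossing (Theorem 3.2).
4. If the threshold $0$ in (1) is replaced by any $\ell\in(-S,S)$ outside a set of small measure, and the crossing again lies in $[-\frac12,\frac12]$, the cost has a polylogarithmic bound which is uniform over all families (Theorem 3.4).

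The last result rests on a square-root law for the running maximum of $\alpha$, with a constant independent of $n$ (Theorem 3.3). By contrast, the derivatives of individual roots of a polynomial of degree $n$ lie in general only in $L^q$ for $q<n/(n-1)$ [12].

The subharmonicity on which everything depends is due to Vesentini [18]. Our subdivision scheme is a randomized form of those in [1, 11], and the idea of a lower bound for each instance comes from [1]. Lemma 3.2 is a classical type of estimate; see [2] for related inequalities. Lemma 3.3 borrows from [4] the principle that growth is moderate on most small cubes. The power $d+1$ occurring there also appears in hole probabilities for random polynomials [16].

The algorithms are described in Section 2 and analysed in Section 3. Test problems and the lower bound are in Section 4.

Throughout, $|\cdot|$ is the maximum norm of a vector or the Lebesgue measure of a set. The positive constants $c,C,C_0,\dots$ depend only on $d$, and $c,C$ may change from line to line. An *evaluation* is the exact computation of $\alpha$ at one real parameter point. Standard facts from potential theory are taken from [5, 9, 13].

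## 2. Algorithms RSV and FIP

Fix $\rho\in(0,1]$ and let

$$E=\{\cos z:\ z\in\mathbb C^d,\ |\mathrm{Im}\,z|\le\rho\},$$

with the cosine taken componentwise. This is a product of ellipses containing $[-1,1]^d$. For $S>0$ we write $\sigma=S/\rho$ and define two classes.

- $\mathcal A(S)$ consists of the matrix families, of any order, which are holomorphic near $E$, real for real $\lambda$, and satisfy $\alpha\le S$ on $E$.
- $\mathcal P(S)$ consists of the continuous plurisubharmonic functions near $E$ which are at most $S$ on $E$.

The logarithm of the spectral radius of a holomorphic matrix function is plurisubharmonic [18]. Applying this to $e^{A(\lambda)}$ shows that $\alpha\in\mathcal P(S)$ whenever $A\in\mathcal A(S)$.

The randomized stability verification (RSV) algorithm decides whether $v\in\mathcal P(S)$ is negative on $[-1,1]^d$. It treats $v(\cos\theta)$ as if it had Lipschitz constant $L_0\sigma$, but samples it at random points. The constants $L_0$ and $K_0$ depend only on $d$ and are fixed in Section 3.

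**ALGORITHM 1 (RSV)**

**Data:** $v\in\mathcal P(S)$; $p\in(0,\frac12]$.

**Step 1.** Set $L=L_0\sigma$ and $k=\lceil K_0(\log1/p)^{1/(d+1)}\rceil$. Divide $[0,\pi]^d$ into cubes of side $h_0=\pi/\lceil3\pi/\rho\rceil$ and put them in a queue.

**Step 2.** If the queue is empty, return STABLE. Else remove the first cube $Q$, and let $h$ be its side.

**Step 3.** Divide $Q$ into $k^d$ equal cubical cells. Draw one point $\theta$ from each cell, uniformly and independently, and compute $v(\cos\theta)$.

**Step 4.** If some value is nonnegative, return UNSTABLE. If all values are less than $-Lh$, discard $Q$. Else append the $2^d$ subcubes of side $h/2$ to the queue. Goto Step 2.

**END OF ALGORITHM 1**

**The first instability point.** Now let $d=1$. To verify stability on $[-1,\lambda_0]$ alone, we depress $\alpha$ to the right of $\lambda_0$ without destroying subharmonicity. For an integer $m\ge3$, put $\gamma=1/m$ and

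$$\beta(z)=|z|^{1+\gamma}\,\frac{\sin\big((1+\gamma)(\pi-|\arg z|)\big)}{\sin\gamma\pi}.$$

On the real axis, $\beta(t)=-\max(t,0)^{1+\gamma}$. The function $\beta$ is continuous, even in $\mathrm{Im}\,z$, and harmonic off the real axis. Its upward normal derivative is $(1+\gamma)t^\gamma\cot\gamma\pi$ for $t\ge0$ and $(1+\gamma)|t|^\gamma/\sin\gamma\pi$ for $t<0$. Both are nonnegative, so $\beta$ is subharmonic in $\mathbb C$. Also $\beta(z)\le2m$ for $|z|\le1+\cosh1$. Hence, for $\lambda_0\in[-1,1]$ and $\Lambda>0$,

$$v_{\lambda_0,\Lambda}(\lambda)=\alpha(\lambda)+\Lambda\beta(\lambda-\lambda_0)\quad\text{belongs to}\quad\mathcal P(S+2m\Lambda).\tag{2}$$

This function equals $\alpha$ on $[-1,\lambda_0]$. It is used in the following algorithm for the first instability point (FIP).

**ALGORITHM 2 (FIP)**

**Data:** $A\in\mathcal A(S)$ with $\alpha(-1)<0$; $\varepsilon=2^{-m}$ with $m\ge3$; $p\in(0,\frac12]$.

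**Step 1.** Set $j=1$.

**Step 2.** Set $a=-1$, $b=1$ and $p_j=2^{-j-1}p/(m+1)^2$.

**Step 3.** Set $\lambda_0=(a+b)/2$. For $\Lambda=2^iS$, $i=3,\dots,m+3$, apply RSV to (2) with bound $S+2m\Lambda$ and probability $p_j$. Abandon any run which needs more than $2^j$ cubes. If some run returns STABLE, set $a=\lambda_0$. Else set $b=\lambda_0$. If $b-a>\varepsilon$, repeat Step 3.

**Step 4.** Draw $2^j\lceil\log(2/p)\rceil$ independent uniform points from $[a,a+3\varepsilon]\cap[-1,1]$. If $\alpha\ge0$ at one of them, return this interval. Else set $j=j+1$ and goto Step 2.

**END OF ALGORITHM 2**

REMARK 2.1. Both algorithms only compare $\alpha(\lambda)$ with known numbers. Each evaluation can therefore be replaced by at most two Hurwitz tests on shifts of $A(\lambda)$. No eigenvector, eigenvalue gap or condition number is required.

## 3. Convergence analysis

We begin with RSV. For $v\in\mathcal P(S)$, write

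$$u(z)=v(\cos z),\qquad M=\max\{0,\max_{\mathbb R^d}u\},\qquad D=M-u\ \text{ on }\mathbb R^d .$$

Thus $D\ge0$, and $u$ is even and $2\pi$-periodic in each variable. A plurisubharmonic function which is independent of $\mathrm{Re}\,z$ is convex in $\mathrm{Im}\,z$. Applying this to $\max_xu(x+iy)$ gives

$$u(x+iy)\le M+\sigma|y|,\qquad|y|\le\rho.\tag{3}$$

We write $D_Q$ for the mean of $D$ over a cube $Q$. The first lemma takes the place of a Lipschitz condition.

**LEMMA 3.1.** *For $x\in\mathbb R^d$ and $0<r\le\rho/2$,*

$$\int_{|t|\le\rho/2}\frac{D(x+t)}{(r+|t|)^{d+1}}\,dt\le C\Big(\sigma+\frac{D(x)}r\Big).\tag{4}$$

*Every cube $Q$ of side $h\le\rho/2$ containing $x$ satisfies*

$$D_Q\le C(\sigma h+D(x)).\tag{5}$$

*If $D(x)=0$, and $Q_j$ is a cube of side $h_j=2^{-j}h_0$ containing $x$, then*

$$\sum_{j\ge0}D_{Q_j}/h_j\le C\sigma.\tag{6}$$

PROOF. Let $e\in\mathbb R^d$ with $|e|=1$, and put $H(\zeta)=M+\sigma|\mathrm{Im}\,\zeta|-u(x+\zeta e)$. By (3), $H\ge0$ for $|\mathrm{Im}\,\zeta|\le\rho$. It is superharmonic in each of the strips $0<\pm\mathrm{Im}\,\zeta<\rho$, so it dominates the Poisson integral of its values $D(x+se)$ on the real axis. The kernel for the upper strip is

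$$\frac{\sin(\pi\,\mathrm{Im}\,\zeta/\rho)}{2\rho\,[\cosh(\pi(\mathrm{Re}\,\zeta-s)/\rho)-\cos(\pi\,\mathrm{Im}\,\zeta/\rho)]}.$$

For $|\zeta|=r$ and $|s|\le\rho/2$, this is at least $c\,\mathrm{Im}\,\zeta/(r+|s|)^2$. On the other hand, the sub-mean inequality for $u$ shows that the mean of $H$ over $|\zeta|=r$ is at most $D(x)+\sigma r$. Therefore

$$cr\int_{-\rho/2}^{\rho/2}\frac{D(x+se)}{(r+|s|)^2}\,ds\le D(x)+\sigma r.$$

Integration over $e$ gives (4), because $|s|^{d-1}(r+|s|)^{-d-1}\le(r+|s|)^{-2}$.

Taking $r=h$ gives (5). For (6), let $r\to0$ in (4) and use $\sum_{h_j\ge|t|}h_j^{-d-1}\le2|t|^{-d-1}$. ∎

The next two lemmas determine the dependence on $p$.

**LEMMA 3.2.** *Let $H$ be continuous and superharmonic near the disc $|\zeta|\le4$, and nonnegative on it. Suppose that $H(0)$ exceeds the mean of $H$ over $|\zeta|=4$ by at most $a>0$. Then, for $\tau>0$,*

$$|\{s\in[-1,1]:H(s)>3H(0)+\tau\}|\le7e^{-\tau/(3a)}.$$

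PROOF. Let $\nu$ be the Riesz measure of $H$ restricted to $|\zeta|<2$, and let $b$ be its mass. Jensen's formula gives $b\log2\le a$, so $b\le3a/2$.

On $|\zeta|<2$ we have $H=H_0+U$, where $H_0\ge0$ is harmonic and $U$ is the Green potential of $\nu$. For $s\in[-1,1]$, Harnack's inequality gives $H_0(s)\le3H(0)$, and

$$U(s)\le\int\log\frac3{|s-w|}\,d\nu(w).$$

If $b=0$ there is nothing more to prove. Otherwise, convexity of the exponential gives

$$\int_{-1}^1e^{U(s)/(2b)}ds\le\sup_w\int_{-1}^1\Big(\frac3{|s-w|}\Big)^{1/2}ds\le4\sqrt3<7.$$

Markov's inequality completes the proof. ∎

**LEMMA 3.3.** *Let $L_0$ and $k$ be sufficiently large in terms of $d$. Let $Q$ be a cube of side $h\le\rho/3$ containing a point $x$ with $D(x)=0$. The probability that $D>Lh$ at all the points drawn from $Q$ in Step 3 of RSV is at most*

$$\frac{D_Q}{Lh}\exp(-ck^{d+1}).$$

PROOF. We proceed in three stages. Put $r=1/k$, and assume $k\ge48$ and $L_0\ge3$.

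(i) For $|\mathrm{Im}\,\psi|\le1$, define

$$G(\psi)=\max\Big\{-2,\ \frac{u(x+2h\sin\psi)-M}{Lh}\Big\}.$$

Since $|\mathrm{Im}(2h\sin\psi)|\le3h|\mathrm{Im}\,\psi|\le\rho$, this function is well defined, periodic and plurisubharmonic. By (3), $-2\le G\le|\mathrm{Im}\,\psi|$.

The mean $\Phi(y)$ of $G(\cdot+iy)$ over the real torus is convex, with values in $[-2,1]$. Hence $\Phi(y)-\Phi(0)\le3|y|$. For real $\psi$, let $a(\psi)\ge0$ be the mean of $G(\psi+w)-G(\psi)$ over the polydisc $\{w\in\mathbb C^d:|w|\le8r\}$. The mean of $a$ over the torus is then at most $24r$.

The map $\psi\mapsto x+2h\sin\psi$ takes $[-\pi/6,\pi/6]^d$ onto a cube containing $Q$, and its coordinate derivatives there lie in $[h,2h]$. We use $\psi$ as a coordinate on $Q$. Call a point of $Q$ *good* if

$$a(\psi)\le C_1r\quad\text{and}\quad G(\psi)\ge-\tfrac1{12}.$$

By Markov's inequality, the first condition fails on at most $\frac18$ of $Q$ if $C_1$ is large. By (5), the same holds for the second if $L_0$ is large. So at least three quarters of the cells contain a good point.

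(ii) Fix a good point $\psi$. The function

$$\Psi(w)=\frac1{2\pi}\int_0^{2\pi}G(\psi+e^{it}w)\,dt-G(\psi)$$

is nonnegative and plurisubharmonic, and its mean over $|w|\le8r$ is $a(\psi)$. The sub-mean inequality on polydiscs of radius $4r$ gives $\Psi(w)\le4^dC_1r$ for $|w|\le4r$.

For a real vector $e$ with $|e|=1$, apply Lemma 3.2 to $H(\zeta)=4r-G(\psi+\zeta re)$. Here $H(0)\le\frac16$, and $H(0)$ exceeds the boundary mean by $\Psi(4re)$. If $G<-1$, then $H>3H(0)+\frac12$. Thus

$$|\{s\in[-1,1]:G(\psi+sre)<-1\}|\le7e^{-ck}.$$

Integrating over $e$, we see that the part of $\{G<-1\}$ within distance $r$ of $\psi$ has volume at most $Cr^de^{-ck}$. The cell containing $\psi$ lies within that distance, and $D>Lh$ is equivalent to $G<-1$. So the point drawn from this cell has $D>Lh$ with probability at most $Ce^{-ck}$. For large $k$, the factor $C$ can be absorbed by decreasing $c$.

(iii) On some cell the mean of $D$ is at most $D_Q$. For that cell the probability of $D>Lh$ is at most $D_Q/(Lh)$. At least $k^d/2$ of the other cells contain good points. The lemma follows by independence. ∎

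For $v<0$ on $[-1,1]^d$, define

$$N(v)=\rho^{-d}\int_{[0,\pi]^d}\Big(1+\frac S{|v(\cos\theta)|}\Big)^dd\theta.\tag{7}$$

**THEOREM 3.1.** *The constants $L_0$ and $K_0$ can be chosen so that the following hold for every $v\in\mathcal P(S)$. The maxima are taken over $[-1,1]^d$.*

*(a) If $\max v\ge0$, RSV returns STABLE with probability at most $p$. If $\max v>0$, it returns UNSTABLE with probability at least $1-p$.*

*(b) If $\max v<0$, every run returns STABLE after examining at most $CN(v)$ cubes. The number of evaluations is at most*

$$C\,N(v)\,(\log1/p)^{d/(d+1)}.$$

PROOF. (a) Let $x\in[0,\pi]^d$ maximize $u$, so that $D(x)=0$. Let $Q_0\supset Q_1\supset\cdots$ be cubes of the subdivision containing $x$. We may regard the points in all cubes as drawn in advance.

If $Q_j$ is discarded, then $D>Lh_j$ at all its points. By Lemma 3.3 and (6), the probability that this happens for some $j$ is at most

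$$\frac C{L_0}\exp(-ck^{d+1}).$$

This is at most $p$ when $L_0$ and $K_0$ are large. If no $Q_j$ is discarded, the queue never becomes empty. If in addition $u(x)>0$, the run either returns UNSTABLE earlier or reaches a cube $Q_j$ on which $u>0$.

(b) Now $D=|u|$. A cube of side $h$ is subdivided only if it contains a point where $D\le Lh$. By (5), $D\le C\sigma h$ on at least half of such a cube. The total number of subdivided cubes is therefore at most

$$\sum_{j\ge0}2h_j^{-d}\,|\{\theta\in[0,\pi]^d:D(\theta)\le C\sigma h_j\}|\le C\int_{[0,\pi]^d}(\sigma/D)^d\,d\theta.$$

There are at most $C\rho^{-d}$ initial cubes, and each subdivision creates $2^d$ more. Each cube costs $k^d$ evaluations. ∎

Next we consider FIP. In the rest of this section $d=1$. Suppose that $|\lambda^*|\le\frac12$, and define

$$\Lambda_*=\max\Big\{S,\ \max_{\lambda^*\le\lambda\le1}\frac{\alpha(\lambda)}{\lambda-\lambda^*+\varepsilon}\Big\},\qquad I_*=\int_{-1}^{\lambda^*-\varepsilon/2}\frac{d\lambda}{|\alpha(\lambda)|\sqrt{1-\lambda^2}},$$

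$$\kappa=\frac{|\{\lambda\in[\lambda^*,\lambda^*+\varepsilon]:\alpha(\lambda)\ge0\}|}\varepsilon,\qquad B=\frac m\rho\,(m+\Lambda_*I_*)+\frac1\kappa.\tag{8}$$

The algorithm does not need to know these quantities.

**THEOREM 3.2.** *Let $A\in\mathcal A(S)$, $|\lambda^*|\le\frac12$ and $\kappa>0$. With probability at least $1-p$, FIP returns an interval of length at most $3\varepsilon$ containing $\lambda^*$, after at most $Cm^2B\log(B/p)$ evaluations.*

PROOF. Round $j$ contains $(m+1)^2$ runs of RSV. By Theorem 3.1(a), the probability that any run in any round wrongly returns STABLE is at most $p/2$. Outside this event we always have $a<\lambda^*$, and any interval returned contains $\lambda^*$.

Let $\lambda_0\le\lambda^*-\varepsilon$. Since $S\le\Lambda_*\le2^mS$, one of the values in Step 3 satisfies $8\Lambda_*\le\Lambda<16\Lambda_*$. Put $v=v_{\lambda_0,\Lambda}$. For $\lambda\le\lambda^*-\varepsilon/2$ we have $v\le\alpha<0$. For larger $\lambda$,

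$$(\lambda-\lambda_0)^{1+1/m}\ge(\varepsilon/2)^{1/m}(\lambda-\lambda^*+\varepsilon)\ge\tfrac14(\lambda-\lambda^*+\varepsilon),$$

and so $v(\lambda)\le-\Lambda_*(\lambda-\lambda^*+\varepsilon)$. The bound in (2) is at most $33m\Lambda_*$. Using that bound in (7),

$$N(v)\le\frac{Cm}\rho\Big(1+\Lambda_*I_*+\int_{\lambda^*-\varepsilon/2}^1\frac{d\lambda}{(\lambda-\lambda^*+\varepsilon)\sqrt{1-\lambda^2}}\Big)\le CB.$$

Consider the first round with $2^j\ge C_2B$, where $C_2\ge3$ is large. By Theorem 3.1(b), every midpoint $\lambda_0\le\lambda^*-\varepsilon$ is accepted in this round. Step 3 therefore ends with $b>\lambda^*-\varepsilon$ and $a>\lambda^*-2\varepsilon$. If also $a<\lambda^*$, the interval in Step 4 contains $[\lambda^*,\lambda^*+\varepsilon]$. Each point drawn is then unstable with probability at least $\kappa/3$. Since $2^j\kappa\ge3$, Step 4 fails to stop with probability at most $p/2$.

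Round $j$ uses at most $C2^j\big(m^2\sqrt{\log1/p_j}+\log(1/p)\big)$ evaluations. Summing up to the round just considered gives the stated bound. ∎

REMARK 3.1. Suppose that $\lambda^*$ is a regular HBP: the only eigenvalues on the imaginary axis are a simple pair $\pm i\omega\ne0$, and they cross with nonzero speed. As $\varepsilon\to0$, $\Lambda_*$ stays bounded, $I_*=O(m)$, and eventually $\kappa=1$. The cost is then $O(m^4\log(m/p))$.

At such a point, the system $f=0$, $f_{\mathbf x}\phi=i\omega\phi$, with a linear normalization of $\phi$, has a nonsingular Jacobian; compare [6]. The steady state and rightmost eigenpair at $\lambda=a$ approach its solution as $\varepsilon\to0$. For small $\varepsilon$, FIP thus supplies starting values from which Newton's method converges quadratically to the first HBP.

One might suspect that $\Lambda_*$ conceals the eigenvalue condition numbers, which can be exponentially large in $n$. We now show that, for most thresholds, it does not. Define the running maximum

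$$\mu(\lambda)=\max\{-S,\ \max_{-1\le t\le\lambda}\alpha(t)\}.$$

**THEOREM 3.3.** *Let $A\in\mathcal A(S)$. For any disjoint intervals $(a_i,b_i)\subset[-\frac12,1]$,*

$$\sum_i\big(\mu(b_i)-\mu(a_i)\big)\le C\sigma\Big(\sum_i(b_i-a_i)\Big)^{1/2}.\tag{9}$$

PROOF. The ellipse $E$ is convex, so we can extend $\mu$ to it by

$$\mu(z)=\max\{-S,\ \max_{0\le s\le1}\alpha(-1+s(z+1))\}.$$

The extension is continuous, subharmonic in the interior, and takes values in $[-S,S]$.

Let $H$ be the bounded harmonic function on the Riemann sphere minus $[-1,1]$ with boundary values $\mu$. Let $G(\cos z)=|\mathrm{Im}\,z|$ be the Green function of this domain with pole at infinity. Put $W=H+2\sigma G$. On $\partial E$ we have $W\ge S\ge\mu$, and on $[-1,1]$ we have $W=\mu$. By the maximum principle, $W\ge\mu$ on $E$. Hence $W$ inherits the sub-mean inequality at points of $[-1,1]$, and it is subharmonic in $\mathbb C$. Its growth at infinity gives

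$$W(z)=\text{const}+\int\log|z-t|\,d\nu(t),$$

where $\nu$ is a positive measure of mass $2\sigma$ on $[-1,1]$.

For $0<s<1$, the function $W(-1+s(z+1))-W(z)$ is continuous, and subharmonic off $[-1,1]$. It is nonpositive on $[-1,1]$, because $\mu$ is nondecreasing there, and it tends to $2\sigma\log s<0$ at infinity. So it is nonpositive everywhere. Differentiating at $s=1$ shows that $\mathrm{Re}\,g\ge0$ off $[-1,1]$, where

$$g(z)=(z+1)\int\frac{d\nu(t)}{z-t}=2\sigma+\int\frac{(1+t)\,d\nu(t)}{z-t}.$$

The second expression shows that $\mathrm{Im}\,g\le0$ in the upper half-plane. Consequently $\mathrm{Im}\,g^2\le0$ there as well. The Herglotz representation and the expansion at infinity give

$$g(z)^2=4\sigma^2+\int\frac{d\chi(t)}{z-t},$$

where $\chi$ is a positive measure of mass $4\sigma\int(1+t)\,d\nu\le16\sigma^2$.

Kolmogorov's weak-type inequality [5] states that, on every horizontal line in the upper half-plane, the Cauchy transform of $\chi$ exceeds $V$ in modulus on a set of measure at most $C\|\chi\|/V$. Hence

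$$|\{x\in[-1,1]:|g(x+iy)|>V\}|\le C\sigma^2/V^2\qquad(y,V>0).$$

It follows that $\int_Z|g(x+iy)|\,dx\le C\sigma|Z|^{1/2}$ for every measurable $Z\subset[-1,1]$. For $x\ge-\frac12$ we have $|\partial_xW(x+iy)|\le2|g(x+iy)|$. Integrating over finitely many of the intervals and letting $y\to0$ proves (9). The countable case follows. ∎

Let $X(\ell)$ be the least $\lambda\in[-1,1]$ with $\alpha(\lambda)\ge\ell$, and put $X(\ell)=1$ if there is none. Our main result on the first crossing is as follows.

**THEOREM 3.4.** *Let $A\in\mathcal A(S)$, $0<\eta<1$, and $\varepsilon=2^{-m}$ with $m\ge3$. There is a set of measure at most $\eta S$ such that the following holds for every $\ell\in(-S,S)$ outside it with $|X(\ell)|\le\frac12$. Apply FIP to $A-\ell I\in\mathcal A(2S)$. With probability at least $1-p$, it returns an interval of length at most $3\varepsilon$ containing $X(\ell)$, after at most*

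$$C\,\eta^{-2}\rho^{-3}\log^5\frac1{\eta\rho\varepsilon p}$$

*evaluations. The constant $C$ is absolute.*

PROOF. For $V>0$, let $Z$ be the set of $x\in[-\frac12,1)$ such that $\mu(t)-\mu(x)>V(t-x)$ for some $t\in(x,1]$. By the rising sun lemma, $Z$ is, apart from possibly one endpoint, a union of disjoint open intervals with $\mu(b_i)-\mu(a_i)\ge V(b_i-a_i)$.

If $\Delta$ is the sum of these increments, (9) gives $\Delta\le C\sigma(\Delta/V)^{1/2}$. So $Y=\mu(Z)$ has measure at most $C\sigma^2/V$. Take $V=C_3S/(\eta\rho^2)$, with $C_3\ge2$ large enough that $|Y|\le\eta S/4$ and $2|Y|\le\eta S/4$.

Put $\delta=\eta\varepsilon S/32$. Let $T(\ell)$ be the integral of $1/(\ell-\alpha(\cos\theta))$ over those $\theta\in[0,\pi]$ for which $\ell-\alpha(\cos\theta)\ge\delta$. We exclude the thresholds which satisfy any of the following:

(i) $\ell\in Y$;

(ii) $|Y\cap[\ell,\ell+\delta]|>\delta/2$;

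(iii) $X(\ell+\delta)-X(\ell-\delta)\ge\varepsilon/2$;

(iv) $T(\ell)>4\pi\log(1+2S/\delta)/(\eta S)$.

Each condition excludes a set of measure at most $\eta S/4$. For (i) this is the choice of $V$. For the others it follows from Markov's inequality and the estimates

$$\int|Y\cap[\ell,\ell+\delta]|\,d\ell=\delta|Y|,\qquad\int\big(X(\ell+\delta)-X(\ell-\delta)\big)\,d\ell\le4\delta,$$

$$\int_{-S}^ST(\ell)\,d\ell\le\pi\log(1+2S/\delta).$$

The second of these holds because $X$ is nondecreasing with values in $[-1,1]$.

Let $\ell$ be a remaining threshold with $|X(\ell)|\le\frac12$. We bound the quantities in (8) for $A-\ell I$.

Since $\mu(X(\ell))=\ell\notin Y$, we have $X(\ell)\notin Z$. Hence $\alpha(t)-\ell\le V(t-X(\ell))$ for $t\ge X(\ell)$, and $\Lambda_*\le V$.

Since (iii) fails, $\alpha<\ell-\delta$ on $[-1,X(\ell)-\varepsilon/2]$. Hence $I_*\le T(\ell)$.

Finally, the thresholds $\ell'\in[\ell,\ell+\delta]\setminus Y$ form a set of measure at least $\delta/2$. For each of them, $X(\ell')$ lies in $[X(\ell),X(\ell)+\varepsilon/2]\setminus Z$, and $\alpha=\mu=\ell'\ge\ell$ at that point. The function $\mu$ is $V$-Lipschitz on $[-\frac12,1]\setminus Z$, so these points have outer measure at least $\delta/(2V)$. Hence $\kappa\ge c\eta^2\rho^2$.

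Together these bounds give $B\le C\eta^{-2}\rho^{-3}\log^2(1/(\eta\varepsilon))$. Theorem 3.2 completes the proof. ∎

## 4. Test problems and optimality

The problems in this section are treated analytically. The first two illustrate the assumptions, and the third yields the lower bound.

**Problem 4.1 The Tubular Reactor ([19])**

The linearization has the form $K+R(\lambda)$, where $K$ describes convection and diffusion and $R$ comes from the reaction and cooling terms. The operator $K$ is dissipative in $L^2$. Suppose that a discretization preserves this property, and that $R$ extends holomorphically to a neighbourhood of $E$ with norm at most $S$ on $E$. Taking inner products with an eigenvector shows that $\alpha\le S$ on $E$. If $\rho$ and $S$ can be chosen independently of the mesh, then the bound in Theorem 3.4 is independent of it too. The extension of the branch is a hypothesis which the user must supply.

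**Problem 4.2 A Jordan Block**

Let $A(\lambda)=(\lambda-2)I+4J$, where $J$ is the nilpotent Jordan block of order $n$. On $[-1,1]$, the corner entry of $A^{-1}$ shows that $A$ is within $3(3/4)^{n-1}$ of a singular matrix. A continuation method whose steps are limited by the distance to instability therefore takes exponentially many steps. With $S=\rho=1$ we have $N(\alpha)\le2\pi$, so the count for RSV is independent of $n$.

**Problem 4.3 Hidden Windows of Instability**

We now alter an arbitrary stable family so that it becomes unstable in a small window, while most values of $\alpha$ remain exactly the same. A *method* below is any randomized adaptive procedure whose only access to the family is through values of $\alpha$ on $[-1,1]^d$.

**THEOREM 4.1.** *There is a constant $C_0$ with the following property. Let $A\in\mathcal A(S)$ satisfy $-S\le\alpha<0$ on $[-1,1]^d$, and let $0<p\le e^{-8}$. Suppose that a method*

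*(a) returns STABLE on $A$ with probability at least $\frac12$;*

*(b) returns STABLE with probability at most $p$ on every family in $\mathcal A(C_0S)$ whose abscissa is positive somewhere on $[-1,1]^d$.*

*Then its expected number of evaluations on $A$ is at least*

$$c\,N(\alpha)\,(\log1/p)^{d/(d+1)}.$$

PROOF. We identify $\lambda=\cos\theta$ with $\theta\in[0,\pi]^d$. Put

$$D(\theta)=|\alpha(\cos\theta)|,\qquad w(x)=\frac{D(x)}{8\sigma}\le\frac\rho8,\qquad k=\Big\lfloor\Big(\frac16\log\frac1{4p}\Big)^{1/(d+1)}\Big\rfloor\ge1.$$

In the first three stages we fix $x\in[0,\pi]^d$, write $w=w(x)$, and consider the window $\Omega_x=\{\theta\in[0,\pi]^d:|\theta-x|\le2w\}$.

(i) *Polynomials concentrated in the window.* The function

$$F_l(s)=\Big(\frac{\sin(ls/2)}{l\sin(s/2)}\Big)^2$$

is a nonnegative even trigonometric polynomial of degree $l-1$, with $F_l(0)=1$. Its $l$ translates by multiples of $2\pi/l$ sum to one. Also $F_l(s)\le(\pi/(ls))^2$ for $0<|s|\le\pi$. Put

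$$l_1=\lceil4\pi k/w\rceil,\qquad l_2=\lceil\pi e^2/w\rceil,\qquad F=F_{l_1}F_{l_2}^k.$$

For each coordinate $i$, choose $k$ odd multiples of $\pi/l_1$ in $(0,\pi)$ within distance $w$ of $x_i$. Let $\Gamma$ be the resulting grid of $k^d$ points. For $\tau\in\Gamma$, set

$$q_\tau(\theta)=\prod_{i=1}^d\big(F(\theta_i-\tau_i)+F(\theta_i+\tau_i)\big).$$

These are real polynomials in $\cos\theta$, of degree at most $Ck/w$ in each variable. For real $\theta$ they are nonnegative and $\sum_\tau q_\tau\le1$. Moreover $q_\tau(\tau)=1$, and $\sum_\tau q_\tau\le e^{-4k}$ on $[0,\pi]^d\setminus\Omega_x$.

For $\xi\in\mathbb R^\Gamma$ with $|\xi|=1$, let $q_\xi=\sum_\tau\xi_\tau q_\tau$. The maximum of $|q_\xi|$ on $\mathbb R^d$ is $1$, and it is attained on $\Gamma$. By the growth bound for trigonometric polynomials, $|q_\xi|\le\exp(Ck\rho/w)$ on $E$.

Apply (5) to $\max\{\log|q_\xi|,-2k\}\in\mathcal P(Ck\rho/w)$ at a maximizing point of $\Gamma$. If $c_1\le1$ is small enough, then $|q_\xi|\ge e^{-k}$ on three quarters of a cube of side $c_1w$ containing that point. Next apply (5) to $\alpha$, on the cube of side $4w$ centred at $x$. It shows that $D\le C_4\sigma w$ on three quarters of the same small cube. So there is a real $\theta'$ with

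$$|q_\xi(\theta')|\ge e^{-k},\qquad D(\theta')\le C_4\sigma w.\tag{10}$$

(ii) *The altered families.* Let $r=\lceil k\rho/w\rceil$, and let $P(\lambda)$ be the companion matrix of the polynomial $\zeta^{2r}-e^{8k}q_\xi^2$ in $\zeta$. Put

$$R(\lambda)=0\oplus C_4S\,(P(\lambda)-I),\qquad A_\xi=A\otimes I+I\otimes R.$$

The eigenvalues of $A_\xi$ are the sums of those of $A$ and $R$. For real $\lambda$, its abscissa is therefore

$$\alpha+C_4S\max\{0,\ |e^{4k}q_\xi|^{1/r}-1\}.\tag{11}$$

For complex $\lambda$, (11) is an upper bound. Since $|e^{4k}q_\xi|^{1/r}\le C$ on $E$, we have $A_\xi\in\mathcal A(C_0S)$ for a suitable $C_0$.

By (10), the second term of (11) at $\theta'$ is at least $3C_4Sk/r\ge\frac32C_4\sigma w>D(\theta')$. So $A_\xi$ is unstable there. On the other hand, its abscissa equals $\alpha$ at every real point where $|q_\xi|\le e^{-4k}$.

(iii) *Evaluations in one window.* Choose an $e^{-4k}$-net of the sphere $|\xi|=1$ with at most

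$$(1+2e^{4k})^{k^d}\le\exp(6k^{d+1})\le\frac1{4p}$$

elements. Fix the random choices of the method. Suppose that its run on $A$ returns STABLE after fewer than $k^d$ evaluations in $\Omega_x$. By linear algebra, some $q_\xi$ with $|\xi|=1$ vanishes at all those points. For a nearest element $\xi'$ of the net, $|q_{\xi'}|\le e^{-4k}$ at every point evaluated, inside or outside $\Omega_x$. The run on $A_{\xi'}$ is then identical, and it also returns STABLE.

By (b) and a union bound over the net, the event just described has probability at most $\frac14$. By (a), the expected number of evaluations in $\Omega_x$ is at least $k^d/4$.

(iv) *Summing over the windows.* For a point $t\in[0,\pi]^d$, let $X_t=\{x:t\in\Omega_x\}$. Let $x_0$ minimize $w$ on this compact set, and put $r_0=w(x_0)$. For $x\in X_t$ we have

$$|x-x_0|\le4w(x)\le\rho/2,\qquad r_0+|x-x_0|\le5w(x).$$

Hence, by (4),

$$\int_{X_t}\frac{dx}{w(x)^d}\le\frac C\sigma\int_{|x-x_0|\le\rho/2}\frac{D(x)\,dx}{(r_0+|x-x_0|)^{d+1}}\le C.$$

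Multiply the conclusion of (iii) by $w(x)^{-d}$ and integrate over $x$. Each evaluation contributes at most $C$ to the integral. The expected number of evaluations is therefore at least $ck^d\int w^{-d}dx$. Since $D\le S$, this is at least $ck^dN(\alpha)$. ∎

REMARK 4.1. RSV, run with the bound $C_0S$, satisfies (a) and (b) and attains this order. Letting $p\to0$ shows that a method satisfying (a) and (b) with $p=0$ has infinite expected cost on $A$. The theorem does not cover methods which inspect the entries of the matrices, or which know a bound on their order.

## 5. Conclusions

Suppose that a branch extends holomorphically to a known ellipse, with a known bound on the spectral abscissa. A first instability point in the middle half of the interval can then be bracketed without starting values. With any prescribed probability less than one, no earlier instability is overlooked. For most thresholds, the number of evaluations is polylogarithmic in the inverse accuracy, whatever the order and nonnormality of the Jacobian. At a regular HBP, a sufficiently short bracket provides the starting values which direct methods need.

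For the verification problem, the upper and lower bounds match on each stable family covered by Theorem 4.1, including their dependence on the error probability. We do not claim that the power of the logarithm in Theorem 3.4 is the best possible. The constants have not been optimized, and the arithmetic cost and precision of a single evaluation still depend on the matrix.

## References

[1] F. Bachoc, T. Cesari and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates", arXiv:2102.01977 (2021).

[2] A. Brudnyi, "Local inequalities for plurisubharmonic functions", *Ann. of Math.* **149** (1999) 511–533.

[3] J. V. Burke and M. L. Overton, "Differential properties of the spectral abscissa and the spectral radius for analytic matrix-valued mappings", *Nonlinear Anal.* **23** (1994) 467–488.

[4] H. Donnelly and C. Fefferman, "Nodal sets of eigenfunctions on Riemannian manifolds", *Invent. Math.* **93** (1988) 161–183.

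[5] J. B. Garnett, *Bounded analytic functions* (Academic Press, New York, 1981).

[6] A. Griewank and G. Reddien, "The calculation of Hopf points by a direct method", *IMA J. Numer. Anal.* **3** (1983) 295–303.

[7] J. Guckenheimer, M. Myers and B. Sturmfels, "Computing Hopf bifurcations I", *SIAM J. Numer. Anal.* **34** (1997) 1–21.

[8] P. Hansen, B. Jaumard and S.-H. Lu, "On the number of iterations of Piyavskii's global optimization algorithm", *Math. Oper. Res.* **16** (1991) 334–350.

[9] L. Hörmander, *Notions of convexity* (Birkhäuser, Boston, 1994).

[10] K. Meerbergen and A. Spence, "Inverse iteration for purely imaginary eigenvalues with application to the detection of Hopf bifurcations in large-scale problems", *SIAM J. Matrix Anal. Appl.* **31** (2010) 1982–1999.

[11] R. Munos, "Optimistic optimization of a deterministic function without the knowledge of its smoothness", *Adv. Neural Inf. Process. Syst.* **24** (2011).

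[12] A. Parusiński and A. Rainer, "Optimal Sobolev regularity of roots of polynomials", *Ann. Sci. Éc. Norm. Supér.* **51** (2018) 1343–1387.

[13] T. Ransford, *Potential theory in the complex plane* (Cambridge University Press, 1995).

[14] L. Ravanbod, D. Noll and P. Apkarian, "Branch and bound algorithm with applications to robust stability", *J. Global Optim.* **67** (2017) 553–579.

[15] D. Roose and V. Hlavacek, "A direct method for the computation of Hopf bifurcation points", *SIAM J. Appl. Math.* **45** (1985) 879–894.

[16] B. Shiffman, S. Zelditch and S. Zrebiec, "Overcrowding and hole probabilities for random zeros on complex manifolds", *Indiana Univ. Math. J.* **57** (2008) 1977–1997.

[17] R. Tempo, E. W. Bai and F. Dabbene, "Probabilistic robustness analysis: explicit bounds for the minimum number of samples", *Systems Control Lett.* **30** (1997) 237–242.

[18] E. Vesentini, "On the subharmonicity of the spectral radius", *Boll. Un. Mat. Ital. (4)* **1** (1968) 427–429.

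[19] Y. Xiao and E. K.-w. Chu, "A nonmonotone inexact Newton algorithm for nonlinear systems of equations", *J. Austral. Math. Soc. Ser. B* **36** (1995) 460–492.
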